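# AR-SAGA: Optimal error curves of incremental methods for finite sums with high-dimensional Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study finite sums of ridge-regularized convex losses with Gaussian features and independent labels. The dimension and the number of terms grow proportionally, while the number of passes is fixed. For every data-independent schedule of a fixed number of batches, we determine the smallest limiting error of any algorithm that accesses each batch through a bounded number of matrix-vector products. The lower bound extends, for independent, reshuffled and cyclic orders, to a class of methods that use one function per iteration. This class includes over-relaxed proximal SAGA with any fixed relaxation factor. We then give an age-relaxed SAGA scheme whose limiting squared error, with a prescribed stepsize and initialization, is exactly twice the bound at every time. For least squares it can be initialized to meet the bound. Under independent sampling, tuned proximal SAGA has the same error, so over-relaxation cannot improve its exponent. In cyclic order the new scheme has the best exponent over all the schedules considered. As the problem becomes ill-conditioned, this exponent approaches twice that of independent sampling and twice that of the best full-batch method.

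## I. Introduction

Incremental methods are usually designed from worst-case bounds and then tested on random data. The standard test problem is the finite sum

$$\min_{x\in\mathbb R^n}\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\ell(a_i^Tx,b_i)+\frac{\sigma}{2N}\|x\|^2, \tag{1}$$

with a convex loss $\ell$ and Gaussian vectors $a_i$. Two examples are the following.

1. *Classification and linear feasibility.* Here $\ell$ is the hinge, logistic or squared hinge loss. After rescaling, $\ell(t,b)=\max^2\{0,t-b\}$ gives the test problem of Necoara and Patrascu [16].
2. *Regression.* Here $\ell$ is the squared, Huber or absolute loss. In the first case incremental methods compete with conjugate gradients.

Defazio [7] introduced proximal SAGA, also called Point-SAGA, and proved an accelerated worst-case rate. Its constant was improved in [5] and, for a variant, in [22]. In the worst case, randomization is necessary for such a rate [21]. Necoara and Patrascu [16] interpreted the method as a stochastic ADMM and introduced the over-relaxed family OR-SAGA. Their bound is best without over-relaxation, yet their experiments on (1) favor it. This raises two questions: does over-relaxation help on random data, and how fast can an incremental method be on such data?

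Existing average-case results do not answer these questions. Optimal full-batch methods are known for random quadratics [18]. Exact high-dimensional dynamics are known for particular stochastic methods [12], [17], including shuffled Kaczmarz iterations [9]. Approximate message passing (AMP) converges to convex M-estimators [10], and is related to primal-dual splitting [19]. Sequential and partial AMP updates were studied in [3], [14], [20]. The closest lower bounds, [4] and [15], show that Bayes AMP is the best full-batch first-order method for *estimating a planted signal*. In optimization the target is the minimizer, which is itself a nonlinear function of the data matrix.

In this paper we find the optimal error for this target, in the limit $N/n\to\delta$ with a fixed number of passes. The results are as follows.

- For any data-independent schedule with a fixed number of batches, a scalar recursion gives the exact optimal error in a matrix-vector query model (Theorem 3.5). The algorithms may be arbitrary, and the loss may be nonsmooth.
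- For independent, reshuffled and cyclic orders, the continuous version of the recursion bounds the error of a class of row-action methods containing OR-SAGA. A new scheme, AR-SAGA, attains twice this bound with a prescribed stepsize and initialization. Under independent sampling, so does proximal SAGA (Theorem 4.4).
- The resulting exponents are explicit, and the cyclic order is optimal (Corollary 4.5). This reverses the worst-case ranking of cyclic and independent sampling.

We use the Gaussian conditioning technique of [1], [2], in a form close to [13]. The stationary initialization and the approximation of the minimizer by AMP follow [10]. Bounding the progress of each round recursively is an idea of [4], [15].

### A. Problem formulation

Let $A$ have rows $a_i^T$, and let $x^*$ solve (1). The following assumptions hold throughout.

*Assumption 1.1:* The $a_i$ are independent $\mathcal N(0,I_n/n)$ vectors. The labels $b_i$ are independent copies of a random variable $b$, and are independent of $A$. The law of $b$, the loss and $\sigma>0$ are fixed, and $N/n\to\delta\in(0,\infty)$.

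*Assumption 1.2:* The loss is measurable, and $\ell(\cdot,b)$ is finite and convex. Its subgradients at $t$ have absolute value at most $L|t|+\beta(b)$, where $\mathbb E\beta(b)^2<\infty$. It is almost surely differentiable at $0$. Each of the events "$\ell'(0,b)\neq0$" and "$\ell(\cdot,b)$ is not affine" has positive probability.

We write $y\simeq y'$ when $\|y-y'\|=o_P(\sqrt n)$, and "w.h.p." means with probability tending to one. The letter $\xi$ denotes a standard Gaussian variable independent of $b$. Constants $C$ do not depend on $n$.

We use the following fact [6]. An $r\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has, with probability at least $1-2\exp(-nt^2/2)$, all singular values at most $1+\sqrt{r/n}+t$ and, if $r\le n$, at least $1-\sqrt{r/n}-t$. In particular, w.h.p. the operator norm $\|A\|$ is bounded and $\max_i|\|a_i\|^2-1|=o(1)$.

## II. Proximal SAGA is the average of an age-relaxed scheme

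Given the index $i=i_k$, OR-SAGA [16] performs the step

$$s^k=x^k+\rho u_i^k-\rho\alpha\sum_ju_j^k,\qquad x^{k+1}=\operatorname{prox}_{\rho f_i}(s^k),\qquad u_i^{k+1}=\frac{s^k-x^{k+1}}{\rho}, \tag{2}$$

and leaves the other $u_j$ unchanged. Proximal SAGA is the case $\alpha=1/N$.

We replace the last term of $s^k$ by one that depends on the age of the stored gradient. Let $k^-$ be the previous iteration that used the index $i_k$. If there is none, every iterate whose superscript involves $k^-$ is read as zero.

> **Algorithm AR-SAGA** $(p^0\in\mathbb R^N,\ \rho>0)$
>
> Set $u_i^0=p_i^0a_i$ and $x^0=-\rho\sum_iu_i^0$. For $k\ge0$:
> 1. Take the next index $i=i_k$ of the chosen order.
> 2. Form the age-relaxed point $s^k=x^k+\rho u_i^k+(x^k-x^{k^-})/N$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\rho f_i}(s^k)$.
> 4. Set $u_i^{k+1}=(s^k-x^{k+1})/\rho$ and keep the other $u_j$.

Let $\phi_j^k$ be the iterate at the start of the last iteration before $k$ that used $j$, or zero if there is none. Let $\bar\phi^k$ be the mean of these points.

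*Lemma 2.1:* AR-SAGA satisfies $x^k=\bar\phi^k-\rho\sum_ju_j^k$. Hence the mean over $i$ of its correction $(x^k-\phi_i^k)/N$ equals the correction in (2) with $\alpha=1/N$.

*Proof:* The identity holds for $k=0$. At step $k$, both $x^k+\rho\sum_ju_j^k$ and $\bar\phi^k$ increase by $(x^k-x^{k^-})/N$. ■

This identity has the form of the Finito update [8]. In cyclic order, $x^{k^-}$ is one pass old, whereas the points in $\bar\phi^k$ are half a pass old on average. For iterates moving at constant velocity, the correction would therefore be that of (2) with $\alpha\approx2/N$.

We now choose the stepsize. Define the scalar gradient mapping

$$g(s,b)=\big(s-\operatorname{prox}_{\rho\ell(\cdot,b)}(s)\big)/\rho .$$

It is nondecreasing and $1/\rho$-Lipschitz in $s$, and $|g(s,b)|\le L|s|+\beta(b)$. Moreover, $p\in\partial\ell(y,b)$ if and only if $p=g(y+\rho p,b)$. Consider the ridge version of the system in [10], [11]:

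$$m=\delta\rho^2\,\mathbb E\,g(\sqrt m\,\xi,b)^2,\qquad 1-\rho\sigma=\delta\rho\,\mathbb E\,g'(\sqrt m\,\xi,b). \tag{3}$$

*Lemma 2.2:* System (3) has a solution with $\rho,m>0$.

*Proof:* For $r>0$ and $0<\rho\le1/\sigma$, put $g=g(r\xi,b)$, $y=r\xi-\rho g$ and

$$F_1=\rho\sigma-1+\delta\rho\,\mathbb E[\xi g]/r,\qquad F_2=\delta\rho^2\mathbb Eg^2-r^2 .$$

By Gaussian integration by parts, it suffices to find a common zero.

Where $F_1=0$ we have $F_2=-\rho(\sigma r^2+\delta\mathbb E[gy])$. Monotonicity gives $gy\ge\ell'(0,b)y$, so $\mathbb E[gy]\ge-C(1+r)$. Thus, for a large $r=r_1$, $F_1=0$ implies $F_2<0$.

Suppose that $F_1=0$ and $F_2\le0$ along a sequence with $r\to0$. Then $\rho\to0$, since a positive limit point would force $\ell'(0,b)=0$ almost surely. Hence $g\to\ell'(0,b)$ in $L^2$. It follows that $\rho/r$ is bounded and $\mathbb E[\xi g]\to0$, so $F_1\to-1$, a contradiction. Thus, for a small $r=r_0$, $F_1=0$ implies $F_2>0$.

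Finally, for $r\in[r_0,r_1]$ we have $F_1\ge0$ at $\rho=1/\sigma$, and $F_1<0$ at some small $\rho=\rho_0$. Project the map $(\rho,r)\mapsto(\rho-F_1,r+F_2)$ onto $[\rho_0,1/\sigma]\times[r_0,r_1]$. At a fixed point given by Brouwer's theorem, these signs force first $F_1=0$ and then $F_2=0$. ■

Fix such a solution and define

$$\lambda=\delta\rho^2\,\mathbb E\,g'(\sqrt m\,\xi,b)^2 .$$

Since $0\le\rho g'\le1$ and the loss is not affine, $0<\lambda\le1-\rho\sigma<1$.

For $e\in[0,m]$, let $\eta,\eta'$ be centered jointly Gaussian variables, independent of $b$, with variances $m$ and covariance $m-e$. Define

$$\Phi(e)=m-\delta\rho^2\,\mathbb E[g(\eta,b)g(\eta',b)]. \tag{4}$$

The Hermite expansion of $g(\sqrt m\,\cdot,b)$ gives $\Phi(e)=\sum_jc_j\big(1-(1-e/m)^j\big)$, with $c_j\ge0$, $\sum c_j=m$ and $\sum jc_j=\lambda m$. Therefore $\Phi$ is increasing, concave and $\lambda$-Lipschitz, with $\Phi(0)=0$ and $\Phi'(0)=\lambda$.

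We also use the smoothed mapping $g_\nu(s,b)=\mathbb E_\xi\, g(s+\sqrt\nu\,\xi,b)$. It acts on vectors entrywise, with the corresponding labels.

## III. Convergence analysis for batches

Fix integers $K,d$. For each $N$, let $S_0,\dots,S_{K-1}\subseteq[N]$ be deterministic sets, and put $S_{-1}=[N]$. A *batch method* knows the labels and an independent random seed. It accesses $A$ as follows.

- In round $-1$ it chooses $d$ vectors $w\in\mathbb R^N$ and receives $A^Tw$.
- In round $k=0,\dots,K-1$ it chooses $d$ vectors $v\in\mathbb R^n$ and receives $a_i^Tv$ for $i\in S_k$. It then chooses $d$ vectors $w$ supported on $S_k$ and receives $A^Tw$.

All choices, and the output $\hat x$, are arbitrary measurable functions of what has been observed.

Let $\tau_i(k)=\max\{j<k:i\in S_j\}$, and define

$$e_{-1}=m,\qquad e_k=\frac1N\sum_{i=1}^N\Phi\big(e_{\tau_i(k)}\big). \tag{5}$$

We will show that $e_K$ is the optimal error. The upper bounds come from the following batch form of AR-SAGA, which is an AMP iteration with partial updates:

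$$x^k=-\rho A^Tp^k+\frac{1-\rho\sigma}{N}\sum_ix^{\tau_i(k)},\qquad p_i^{k+1}=g_{\nu_k}(a_i^Tx^k+\rho p_i^k,b_i)\quad(i\in S_k). \tag{6}$$

The other entries of $p$ are unchanged. We start from $x^{-1}=0$ and $p_i^0=g_{\nu_{-1}}(\sqrt{m-\nu_{-1}}\,\xi_i,b_i)$, with independent standard Gaussian seeds $\xi_i$. The *plain* scheme takes $\nu_k=0$ for all $k\ge-1$, and the *smoothed* scheme takes $\nu_k=e_k$. Both are batch methods with $d=1$.

Partition $[N]$ into at most $2^K$ classes $B$ according to membership in the sets $S_k$. Let $A_B$ be the corresponding submatrices, and write $\tau_B$ for the common value of $\tau_i$ on $B$. We split each query of round $k$ into queries $A_Bv$ or $A_B^Tw$ for the classes $B\subseteq S_k$.

*Lemma 3.1:* Consider a bounded number of adaptive queries $A_Bv$ and $A_B^Tw$, whose types and classes come in a fixed order. For each class, apply Gram–Schmidt to the vectors $v$ and, separately, to the vectors $w$. Collect the results as the columns of $R_B$ and $Q_B$, using a zero column for a dependent query.

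On an enlarged probability space, each query has an associated $\mathcal N(0,I/n)$ vector, independent of the past and of the query, with the following property. If $\Xi_B$ and $Z_B$ collect the vectors associated with the columns of $R_B$ and $Q_B$, then

$$\begin{aligned}A_Bv&=\Xi_BR_B^Tv+Q_BZ_B^Tv+o_P(1)\|v\|,\\ A_B^Tw&=Z_BQ_B^Tw+R_B\Xi_B^Tw+o_P(1)\|w\|,\end{aligned} \tag{7}$$

uniformly over $v\in\operatorname{range}R_B$ and $w\in\operatorname{range}Q_B$.

*Proof:* Let $V$ and $W$ be the current spans of the two kinds of queries to $B$, and let $\Pi$ denote orthogonal projection. Given the past, the unobserved part of $A_B$ is $\Pi_W^\perp A_B\Pi_V^\perp$. It has the law of the same projection of a fresh Gaussian matrix, independently over the classes. This follows by induction, because each query reveals a linear function of that part with coefficients determined by the past.

For a new nonzero column $r$ of $R_B$, add independent noise in $W$ to $\Pi_W^\perp A_Br$ to obtain a $\mathcal N(0,I/n)$ vector $\chi$. For a new nonzero column $q$ of $Q_B$, obtain $\zeta$ from $\Pi_V^\perp A_B^Tq$ in the same way. For a zero column, draw an independent vector.

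If $q$ precedes $r$, then $q^TA_Br=\zeta^Tr$. Hence

$$A_Br=\chi-\Pi_W\chi+\sum_{q\text{ before }r}q\,\zeta^Tr .$$

Now $\|\Pi_W\chi\|=O_P(n^{-1/2})$, and $\zeta^Tr=O_P(n^{-1/2})$ for each $\zeta$ drawn after $r$. This proves the first relation on the columns of $R_B$, and linearity extends it to their span. The second relation is symmetric. ■

The columns of all the $Z_B$ together are asymptotically orthonormal. We also need a uniform law of large numbers, which can be applied at random coefficients.

*Lemma 3.2:* Uniformly over $\|c\|,\|c'\|\le C\sqrt n$ and $\nu,\nu'\in[0,C]$,

$$\langle g_\nu(\Xi_Bc),g_{\nu'}(\Xi_Bc')\rangle=|B|\,\mathbb E[g_\nu(\eta,b)g_{\nu'}(\eta',b)]+o_P(n), \tag{8}$$

$$\Xi_B^Tg_\nu(\Xi_Bc)\simeq\frac{|B|}{n}\,\mathbb E[g_\nu'(\eta,b)]\,c. \tag{9}$$

Here $(\eta,\eta')$ is centered Gaussian, with covariance equal to the Gram matrix of $(c,c')$ divided by $n$.

*Proof:* For fixed $c/\sqrt n$, $c'/\sqrt n$, $\nu$ and $\nu'$, use the law of large numbers, together with Gaussian integration by parts in (9). After division by $n$ and $\sqrt n$ respectively, both sides are Lipschitz in $(c/\sqrt n,c'/\sqrt n,\sqrt\nu,\sqrt{\nu'})$, with constant $O_P(1)$. A finite net gives uniformity. ■

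The lemma also applies to the initial table, with $\xi_i/\sqrt n$ as one more independent Gaussian coordinate.

*Lemma 3.3:* Suppose that the queries in Lemma 3.1 include a run of (6), plain or smoothed, whose batches are unions of classes. Then

$$x^k\simeq-\rho\sum_BZ_BQ_B^Tp_B^k,\qquad \|x^k\|^2/n=m-\nu_k+o_P(1), \tag{10}$$

$$p_B^{k+1}\simeq g_{\nu_k}(\Xi_BR_B^Tx^k)\qquad(B\subseteq S_k). \tag{11}$$

*Proof:* We use induction on $k$. Let $j=\tau_B(k)$. If $j\ge0$, then (10) and (11) at time $j$, together with (9) and (3), give

$$\rho R_B\Xi_B^Tp_B^k\simeq\frac{|B|}{N}(1-\rho\sigma)\,x^j .$$

If $j=-1$, the same relation holds because $p^0$ is independent of $\Xi_B$ and $x^{-1}=0$. When we substitute (7) into (6), these terms cancel the sum of past iterates. This proves the first part of (10).

Consequently $\|x^k\|^2=\rho^2\|p^k\|^2+o_P(n)$. By (8) and (4), class $B$ contributes $\frac{|B|}{N}(m-\Phi(\nu_j))+o_P(1)$ to $\|x^k\|^2/n$. For both schemes these contributions sum to $m-\nu_k+o_P(1)$.

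Finally, (10) gives $Q_BZ_B^Tx^k\simeq-\rho p_B^k$. Thus $A_Bx^k+\rho p_B^k\simeq\Xi_BR_B^Tx^k$ by (7), which proves (11). ■

Let $(\bar x^l,\bar p^l)$ be the smoothed scheme with every batch equal to $[N]$. Its recursion (5) is $\bar e_l=\Phi(\bar e_{l-1})\le\lambda^{l+1}m$. We use this run as an approximation of the minimizer.

*Lemma 3.4:* (i) For a plain or smoothed run $x^k$ and fixed $l\ge k$,
$$\langle x^k,\bar x^l\rangle/n=m-e_k+o_P(1).$$

(ii) For each fixed $l\ge1$, w.h.p. $\|\bar x^l-x^*\|^2\le Cn\lambda^{l/2}$, where $C$ does not depend on $l$. In particular, $\|x^*\|^2/n\to m$ in probability.

*Proof:* (i) Put both runs in one query sequence. By (10), their inner product is $\rho^2\langle p^k,\bar p^l\rangle+o_P(n)$.

Consider a class with $j=\tau_B(k)\ge0$, and apply (11) and (8). By induction on $k$, the two Gaussian arguments have covariance $m-e_j+o_P(1)$. Adding the independent smoothing noises brings both variances to $m+o_P(1)$. By (4), the class contributes $\frac{|B|}{N}(m-\Phi(e_j))+o_P(1)$. If $j=-1$, the covariance is zero and the same formula holds. Summing over the classes proves (i).

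(ii) Apply (i) and (10) to the run $\bar x$ itself. Both $\|\bar x^l-\bar x^{l-1}\|^2/n$ and $\rho^2\|\bar p^{l+1}-\bar p^l\|^2/n$ have limits at most $m\lambda^l$.

Put $\tilde p=g(A\bar x^l+\rho\bar p^l)$, so that $\|\tilde p-\bar p^{l+1}\|\le\sqrt{N\bar e_l}/\rho$. Define

$$\begin{aligned}r_1&=\rho(\bar p^l-\tilde p),\\ r_2&=\sigma\bar x^l+A^T\tilde p=A^T(\tilde p-\bar p^l)-(\rho^{-1}-\sigma)(\bar x^l-\bar x^{l-1}).\end{aligned}$$

Then $\tilde p\in\partial\ell(A\bar x^l+r_1)$ entrywise, and w.h.p. $\|r_1\|+\|r_2\|\le C\sqrt{n\lambda^l}$.

Choose $p^*\in\partial\ell(Ax^*)$ with $\sigma x^*+A^Tp^*=0$. Monotonicity gives $\sigma\|x^*\|^2\le-\sum_i\ell'(0,b_i)a_i^Tx^*$. Hence $x^*$ and $p^*$ have norms at most $C\sqrt n$ w.h.p., and so do $\bar x^l$ and $\tilde p$. Using monotonicity once more,

$$\sigma\|\bar x^l-x^*\|^2\le\langle r_2,\bar x^l-x^*\rangle+\langle r_1,\tilde p-p^*\rangle\le Cn\lambda^{l/2}.\qquad■$$

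*Theorem 3.5:* Let Assumptions 1.1 and 1.2 hold, and let $K$ and $d$ be fixed.

(i) Every batch method satisfies $\|\hat x-x^*\|^2/n\ge e_K-o_P(1)$.

(ii) The smoothed scheme satisfies $\|x^K-x^*\|^2/n=e_K+o_P(1)$.

(iii) The plain scheme satisfies $\|x^K-x^*\|^2/n=2e_K+o_P(1)$.

*Proof:* Letting $l\to\infty$ in Lemma 3.4 gives $\langle x^K,x^*\rangle/n=m-e_K+o_P(1)$. Together with (10), this proves (ii) and (iii).

For (i), let $V_k$ be the span of the vectors $v$ chosen in rounds $0,\dots,k$, and let $V_K$ be spanned by $V_{K-1}$ and $\hat x$. Each $V_k$ is determined at the end of round $k-1$. We prove by induction that

$$\|\Pi_{V_k}x^*\|^2/n\le m-e_k+o_P(1). \tag{12}$$

For $k=K$ this gives (i), since $\|\hat x-x^*\|^2\ge\|x^*\|^2-\|\Pi_{V_K}x^*\|^2$.

Fix $l$. Append the run $\bar x^0,\dots,\bar x^{l+1}$ to the queries of the method, and apply Lemmas 3.1 and 3.3 to the whole sequence. Below, $\varepsilon_l$ denotes deterministic numbers that tend to zero as $l\to\infty$.

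*Step 1: from the iterate to the table.* Let $W_B$ be the span of the vectors $w$ submitted to class $B$ before round $k$. Use (10) for $\bar x^{l+1}$. A column of $Z_B$ drawn after round $k-1$ has projection $O_P(n^{-1/2})$ on $V_k$. The remaining columns correspond to an orthonormal basis of $W_B$, or to zero columns of $Q_B$. Therefore

$$\|\Pi_{V_k}\bar x^{l+1}\|^2\le\rho^2\sum_B\|\Pi_{W_B}\bar p_B^{l+1}\|^2+o_P(n). \tag{13}$$

*Step 2: from the table to an earlier round.* Fix $B$ and let $j=\tau_B(k)$. Split $\Xi_B=(\Xi,\Xi')$ into the columns drawn up to round $j$ and the later columns. Split $R_B^T\bar x^l=(c,c')$ in the same way. By (11),

$$\bar p_B^{l+1}\simeq g_{\bar e_l}(\Xi c+\Xi'c').$$

The space $W_B$ is determined before $\Xi'$ is drawn. Let $q$ be one of its basis vectors. For deterministic $(c,c')$ of norm at most $C\sqrt n$, put $\nu=\bar e_l+\|c'\|^2/n$ and consider

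$$\big\langle q,\ g_{\bar e_l}(\Xi c+\Xi'c')-g_\nu(\Xi c)\big\rangle .$$

Given the history up to round $j$, this is a sum of independent centered terms, with variance at most $\|c'\|^2/(n\rho^2)=O(1)$. It is also Lipschitz in $(c,c')$, with constant $O_P(1)$. Nets whose mesh is an arbitrarily small multiple of $\sqrt n$ show that it is $o_P(\sqrt n)$ uniformly in $(c,c')$. We may therefore use the actual random coefficients, and obtain

$$\|\Pi_{W_B}\bar p_B^{l+1}\|\le\|g_\nu(\Xi c)\|+o_P(\sqrt n).$$

Since $\bar x^l\in\operatorname{range}R_B$, relation (10) gives $\nu+\|c\|^2/n=m+o_P(1)$. If $j\ge0$, then $\|c\|\le\|\Pi_{V_j}\bar x^l\|$. The induction hypothesis and Lemma 3.4 then give $\nu\ge e_j-\varepsilon_l-o_P(1)$. If $j=-1$, then $c$ is empty and the same inequality holds. By (8), (4) and the monotonicity of $\Phi$,

$$\frac{\rho^2}{n}\|\Pi_{W_B}\bar p_B^{l+1}\|^2\le\frac{|B|}{N}\big(m-\Phi(e_j)\big)+\varepsilon_l+o_P(1).$$

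Insert this in (13), use (5), and replace $\bar x^{l+1}$ by $x^*$ using Lemma 3.4. We obtain (12) with an additional term $\varepsilon_l$. The left side of (12) does not depend on $l$, so letting $l\to\infty$ completes the induction. ■

The theorem holds for every deterministic sequence of schedules. It therefore also holds for random schedules that are independent of the data.

## IV. Convergence analysis for one function per iteration

We consider three orders: independent uniform indices, a fresh uniform permutation in every pass, and the cyclic order. Each is independent of the data and of the seed.

A single component gradient can reveal $a_i$, so a lower bound must now restrict the algorithm. A *row-action method* keeps arrays $U^k\in\mathbb R^{N\times d}$ and $D^k\in\mathbb R^{n\times d}$, and sets $X^k=A^TU^k+D^k$. With $i=i_k$, it updates

$$U_i^{k+1}=F(U_i^k,a_i^TX^k,b_i),\qquad D^{k+1}=D^k+\frac1N\big(X^k\Gamma+X^{k^-}\Gamma'\big), \tag{14}$$

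and keeps the other rows of $U$. Its iterate $x^k$ is the first column of $X^k$.

Here $d$, $F$ and the $d\times d$ matrices $\Gamma,\Gamma'$ are fixed. The map $F$ is Lipschitz in its first two arguments, uniformly in $b$, and $\mathbb E\|F(0,0,b)\|^2<\infty$. The initial arrays depend only on the labels and the seed, and w.h.p. have norms at most $C\sqrt n$. Norms of arrays are Frobenius norms. For smooth losses, this class contains constant-stepsize SGD and the scalar-table form of SAGA.

Fix a horizon of $t$ passes. In Lemmas 4.1–4.3 we condition on the data, the seed and any permutations. Thus $\mathbb E$ averages only over the independent indices, when these are used.

Call a sequence $(U^k,D^k)$ a *trajectory* if step $k$ changes only row $i_k$ of $U$ and the state at time $k$ depends only on $i_0,\dots,i_{k-1}$. Put

$$z_{-1}=(U^0,D^0),\qquad z_k=\big(U_{i_k}^{k+1},\sqrt N(D^{k+1}-D^k)\big),\qquad \|z\|_*^2=\mathbb E\sum_{k\ge-1}\|z_k\|^2 .$$

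When $\|A\|\le C$, we have for every index sequence

$$\|U^k\|^2+\|X^k\|^2\le C\sum_{j<k}\|z_j\|^2. \tag{15}$$

Define the input of step $k$ by

$$I_k=\big(U_{i_k}^k,\ a_{i_k}^TX^k,\ X^k/\sqrt N,\ X^{k^-}/\sqrt N\big).$$

It is linear in $z$. Method (14) reads $z_k=H(I_k,b_{i_k})$, where $H$ is Lipschitz in $I_k$ with a constant independent of $n$.

Divide the iterations into a bounded number of windows of length at most $hN$, none of which crosses the end of a pass. Let $[k]$ be the start of the window containing $k$. Define $\bar I_k$ by replacing the superscripts $k$ and $k^-$ in $I_k$ by $[k]$ and $[k^-]$.

*Lemma 4.1:* For fixed $h\in(0,1]$ and $\Lambda>0$, the following hold w.h.p. for all trajectories, with constants independent of $h$.

(i) $\mathbb E\sum_k\|I_k-\bar I_k\|^2\le Ch\|z\|_*^2$.

(ii) If $\|z_k\|\le\Lambda\|I_k\|+\epsilon_k$ for all $k\ge0$, then $\|z\|_*^2\le C_\Lambda\big(\|z_{-1}\|^2+\mathbb E\sum_k\epsilon_k^2\big)$.

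*Proof:* (i) For a window $J$, let $\omega_J=\sum_{k\in J}(\|z_k\|^2+\|U_{i_k}^k\|^2)$. Each stored value is overwritten at most once, so $\mathbb E\sum_J\omega_J\le2\|z\|_*^2$. For $k\in J$,

$$\|U^k-U^{[k]}\|^2+\|X^k-X^{[k]}\|^2\le C\omega_J .$$

This handles the last two components of $I_k$, because $k\mapsto k^-$ is injective. For independent indices it also handles the first two, since averaging over $i_k$ contributes a factor at most $C/N$.

For the other orders, the rows used in $J$ are distinct, so the first component of $I_k-\bar I_k$ vanishes. By the triangle inequality, the contribution of $D$ to the second component has $\ell_2(J)$ norm at most

$$\|A\|\sum_{k\in J}\|D^{k+1}-D^k\|\le C\sqrt{h\omega_J}.$$

The contribution of $U$ is $T_J$ applied to the increments of $U$, where $T_J$ is the strictly lower triangular part of the Gram matrix of the rows used in $J$. It remains to show that $\|T_J\|\le C\sqrt h$.

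Bisect $J$ repeatedly. This writes $T_J$ as a sum of $O(\log N)$ matrices, one for each level. At a given level, the nonzero blocks occupy disjoint rows and columns. Each is an off-diagonal block of the Gram matrix of a subinterval $J'$. By the singular value bound and a union bound, all these blocks have norm at most $C(\sqrt{|J'|/n}+\sqrt{\log n/n})$. Summing over the levels gives $\|T_J\|\le C\sqrt h+o(1)$.

(ii) Let $\Sigma_j$ be the expected sum of $\|z_k\|^2$ over all $k\ge-1$ that precede the $j$th window $J$. By (15), $\mathbb E\sum_{k\in J}\|\bar I_k\|^2\le C\Sigma_j$. Here we use either that the rows in $J$ are distinct or that the indices are independent. Applying (i) up to the end of $J$ gives

$$\Sigma_{j+1}\le \Sigma_j+C\Lambda^2(\Sigma_j+h\Sigma_{j+1})+C\,\mathbb E\sum_k\epsilon_k^2 .$$

Use windows with $C\Lambda^2h\le1/2$, and iterate over their bounded number. ■

The *frozen version* of (14) is $z_k=H(\bar I_k,b_{i_k})$, with the same initial arrays. It is a batch method whose batches are the sets of rows used in the windows.

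*Lemma 4.2:* Let $X^k$ be generated by (14). The following hold w.h.p.

(i) For every sufficiently small fixed $h$, the frozen version $\tilde X^k$ satisfies $\mathbb E\max_k\|\tilde X^k-X^k\|^2\le Chn$.

(ii) Let $\tilde z$ be a trajectory with the same initial arrays. Suppose that it satisfies $\tilde z_k=H(\tilde I_k,b_{i_k})$ up to errors whose expected sum of squares is $o(1)(n+\|\tilde z\|_*^2)$. Then $\|\tilde z\|_*^2\le Cn$ and $\mathbb E\max_k\|\tilde X^k-X^k\|^2=o(n)$.

*Proof:* Lemma 4.1(ii), with $\epsilon_k=\|F(0,0,b_{i_k})\|$, gives $\|z\|_*^2\le Cn$. Apply it again to $\tilde z-z$. In case (i), Lemma 4.1(i) yields $\|\tilde z-z\|_*^2\le Ch\|\tilde z\|_*^2$. In case (ii), the bound is $o(1)(n+\|\tilde z\|_*^2)$. In both cases use $\|\tilde z\|_*^2\le2\|z\|_*^2+2\|\tilde z-z\|_*^2$, absorb the last term, and conclude by (15). ■

One row-action method, with $d=1$, $U=-\rho p$ and $D^0=0$, is

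$$x^k=-\rho A^Tp^k+D^k,\qquad p_i^{k+1}=g(a_i^Tx^k+\rho p_i^k,b_i),\qquad D^{k+1}=D^k+\frac{1-\rho\sigma}{N}(x^k-x^{k^-}). \tag{16}$$

At the window boundaries, its frozen version is exactly recursion (6) with the unsmoothed map $g$.

*Lemma 4.3:* Let $p^0,w,x'$ depend only on the labels and the seed, and have norms at most $C\sqrt n$ w.h.p. At iteration $\lfloor tN\rfloor$, up to an error $o_P(\sqrt n)$:

(i) AR-SAGA agrees with (16).

(ii) OR-SAGA with any fixed stepsize and $\alpha=\theta/N$, where $\theta$ is fixed, agrees with a row-action method when started from $u_i^0=p_i^0a_i$ and $x^0=A^Tw+x'$.

(iii) Under independent sampling, proximal SAGA with the stepsize and initialization of AR-SAGA agrees with (16).

*Proof:* In both algorithms, $u_i^{k+1}=p_i^{k+1}a_i+\sigma x^{k+1}/N$, where $p_i^{k+1}\in\partial\ell(a_i^Tx^{k+1},b_i)$. Let $c^k$ be the last term of $s^k$. Then

$$x^{k+1}=x^k-\rho a_i(p_i^{k+1}-p_i^k)+y^k,\qquad y^k=c^k-\frac{\rho\sigma}{N}(x^{k+1}-x^{k^-+1}),$$

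$$p_i^{k+1}=g\big(a_i^Tx^k+\rho p_i^k+\rho(1-\|a_i\|^2)(p_i^{k+1}-p_i^k)+a_i^Ty^k,\ b_i\big).$$

The vector $y^k$ is the increment of the first column of $D$. Hence the last two terms in the first argument of $g$ have expected sum of squares $o(1)\|z\|_*^2$.

Also, $\mathbb E\sum_k\|x^{k+1}-x^k\|^2\le C\|z\|_*^2$. Replacing $x^{k+1}-x^{k^-+1}$ by $x^k-x^{k^-}$ therefore causes errors in $z$ with expected sum of squares at most $C\|z\|_*^2/N$. Lemma 4.2(ii) now proves (i). It also proves (ii), if we define $g$ with the given stepsize and take $\sum_ju_j^k$ as a second column of $X^k$.

For (iii), put $\Delta^k=x^k+\rho\sum_ju_j^k-\bar\phi^k$ along proximal SAGA. Then $\Delta^0=0$ and

$$\Delta^{k+1}=(1-1/N)\Delta^k+(\phi_{i_k}^k-\bar\phi^k)/N .$$

The last term is a martingale difference, and $\mathbb E\max_k\|x^k\|^2\le Cn$ by the proof of (ii). Thus $\mathbb E\|\Delta^k\|^2\le C$. Averaging over $i_k$ also gives $\mathbb E\sum_k|a_{i_k}^T\Delta^k|^2\le C$.

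It follows that $x^k-\Delta^k=\bar\phi^k-\rho\sum_ju_j^k$ satisfies (16) up to the errors already treated and further errors with expected sum of squares $O(1)$. Apply Lemma 4.2(ii) again. ■

For $s<t$, define the limiting density of the time of the last visit to a row:

$$\kappa(t,s)=\begin{cases}\exp(s-t)&\text{independent},\\ \mathbf 1_{[\lfloor t\rfloor,t)}(s)+(1-t+\lfloor t\rfloor)\,\mathbf 1_{[\lfloor t\rfloor-1,\lfloor t\rfloor)}(s)&\text{reshuffled},\\ \mathbf 1_{[t-1,t)}(s)&\text{cyclic}.\end{cases}$$

Negative times stand for rows that have not yet been visited. Define the *error curve* by

$$e(t)=\int_{-\infty}^t\kappa(t,s)\,\Phi(e(s))\,ds\quad(t\ge0),\qquad e(s)=m\quad(s<0). \tag{17}$$

The right side is a $\lambda$-contraction in the supremum norm, so there is a unique solution with values in $[0,m]$. It is Lipschitz on $[0,\infty)$, because $t\mapsto\kappa(t,\cdot)$ is Lipschitz in $L^1$.

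*Theorem 4.4:* Let Assumptions 1.1 and 1.2 hold. Fix one of the three orders and $t>0$, and write $\mathcal E=\|x^{\lfloor tN\rfloor}-x^*\|^2/n$.

(i) Every row-action method satisfies $\mathcal E\ge e(t)-o_P(1)$. So does OR-SAGA with any parameters and initialization allowed in Lemma 4.3(ii).

(ii) AR-SAGA, with $\rho$ from (3) and $p_i^0=g(\sqrt m\,\xi_i,b_i)$, satisfies $\mathcal E\to2e(t)$ in probability. For the squared loss, the initialization $p_i^0=g(0,b_i)$ gives $\mathcal E\to e(t)$.

(iii) Under independent sampling, (ii) also holds for proximal SAGA.

*Proof:* Take a grid $0=t_0<\dots<t_K=t$ with mesh less than $h$ that contains the integers below $t$. Use the windows with endpoints $\lfloor t_kN\rfloor$.

The fraction of rows with $\tau_i(k)=j$ tends in probability to $\int_{t_j}^{t_{j+1}}\kappa(t_k,s)\,ds$. This is deterministic for the cyclic order. For the other two orders it is the law of large numbers for occupancy and hypergeometric counts. Comparing (5) with (17) gives

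$$|e_k-e(t_k)|\le\lambda\max_{0\le j<k}|e_j-e(t_j)|+Ch+o_P(1),$$

and therefore $e_K=e(t)+O(h)+o_P(1)$.

Apply Theorem 3.5 to the frozen method, use Lemmas 4.2(i) and 4.3, and let $h\to0$. This proves (i) and the limit $2e(t)$ in (ii) and (iii).

For the squared loss, $g$ is affine, so $g_\nu=g$. With $p_i^0=g(0,b_i)$, the frozen version of (16) is then the smoothed scheme, which gives the limit $e(t)$. ■

We finally compute the exponent $\gamma=\lim_{t\to\infty}-t^{-1}\log e(t)$. For full batches, $\gamma$ is defined in the same way from $\bar e_K$, with one round counted as one pass.

*Corollary 4.5:* (i) The exponents are

$$\gamma_{\rm ind}=1-\lambda,\qquad \gamma_{\rm full}=\log\frac1\lambda,\qquad \gamma_{\rm resh}=\log\frac{\lambda}{1-(1-\lambda)\exp\lambda},$$

and $\gamma_{\rm cyc}$ is the positive root of $\lambda(\exp\gamma-1)=\gamma$.

(ii) Every batch schedule with $\sum_{k=0}^{K-1}|S_k|\le tN$ satisfies $e_K\ge e_{\rm cyc}(t)$.

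(iii) We have $\gamma_{\rm ind}<\gamma_{\rm full}<\gamma_{\rm resh}\le\gamma_{\rm cyc}$. As $\lambda\to1$, their ratios to $1-\lambda$ tend to $1$, $1$, $\exp(1)-1$ and $2$, respectively.

*Proof:* (i) The independent curve solves $e'=\Phi(e)-e$. The reshuffled curve solves $e'(t)=\Phi(e(t))-e(\lfloor t\rfloor)$. The cyclic curve solves $e(t)=\int_{t-1}^t\Phi(e(s))\,ds$, and full batches give $\bar e_K=\Phi(\bar e_{K-1})$. If $\Phi(e)=\lambda e$, these equations have the stated exponents. In the cyclic case this follows by comparison with multiples of the solution $\exp(-\gamma_{\rm cyc}t)$.

In general, $\Phi(e)\le\lambda e$, so each curve decays at least this fast. The curves are positive, since $\Phi(e)\ge e\,\Phi(m)/m$. For any $\lambda'<\lambda$ we have $\Phi(e)\ge\lambda'e$ near zero. Comparison with the linear equation for $\lambda'$, started at a late time, gives the reverse inequality as $\lambda'\uparrow\lambda$.

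(ii) The cyclic curve is nonincreasing, because iterating (17) from the constant $m$ produces nonincreasing functions. Put $t_k=\sum_{0\le j<k}|S_j|/N$, and assume that $e_j\ge e_{\rm cyc}(t_j)$ for $0\le j<k$.

The fraction of rows with $\tau_i(k)=j$ is at most $t_{j+1}-t_j$. Spread this mass uniformly over $[t_j,t_{j+1})$, and spread the mass of unvisited rows over $[-1,0)$. We obtain a probability density $\pi\le1$ on $[-1,t_k]$, and

$$e_k\ge\int\pi(s)\Phi(e_{\rm cyc}(s))\,ds\ge\int_{t_k-1}^{t_k}\Phi(e_{\rm cyc}(s))\,ds=e_{\rm cyc}(t_k).$$

(iii) The strict inequalities follow from $\log\lambda<\lambda-1$ and $\exp\lambda>1+\lambda$. The last inequality follows by applying (ii) to the windows in the proof of Theorem 4.4. The limits are Taylor expansions. ■

These results answer the question raised by [16] for this model in the high-dimensional limit. Under independent sampling, no fixed stepsize and relaxation factor brings the squared error below half that of tuned proximal SAGA. Hence none improves its exponent. A larger exponent requires a different order, and the age-dependent relaxation attains the best one. The gains reported in [16] were measured at small sizes and at the single stepsize $\rho=2$, so they do not conflict with this conclusion.

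## V. Numerical values

The table lists the optimal exponents per pass. They are evaluated from Corollary 4.5 and are not simulation results.

| Order | $\lambda=0.5$ | $\lambda=0.9$ | $\lambda=0.99$ |
|---|---|---|---|
| Independent | 0.500 | 0.100 | 0.0100 |
| Full batch | 0.693 | 0.105 | 0.0101 |
| Reshuffled | 1.046 | 0.177 | 0.0172 |
| Cyclic | 1.256 | 0.207 | 0.0201 |

For $\ell(t,b)=(t-b)^2/2$, the stepsize solves $1-\rho\sigma=\delta\rho/(1+\rho)$, and $\Phi(e)=\lambda e$ with $\lambda=\delta\rho^2/(1+\rho)^2$. The full-batch exponent is then the known optimal one for the Marchenko–Pastur law [18], and it bounds conjugate gradients in particular. If $\delta=1$ and $\sigma\to0$, then $\lambda\to1$, and the exponent of cyclic AR-SAGA approaches twice this bound.

All these exponents describe curves obtained by letting $n\to\infty$ before $t\to\infty$. We have not treated a number of passes that grows with $n$, labels that depend on the features, or orders chosen from the data.

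## References

[1] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Transactions on Information Theory, 57(2), 2011.

[2] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics, 325, 2014.

[3] B. Çakmak, Y. M. Lu and M. Opper, *Analysis of random sequential message passing algorithms for approximate inference*, Journal of Statistical Mechanics, 2022.

[4] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT, 2020.

[5] L. Condat and P. Richtárik, *A simple linear convergence analysis of the Point-SAGA algorithm*, arXiv:2405.19951, 2024.

[6] K. Davidson and S. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

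[7] A. Defazio, *A simple practical accelerated method for finite sums*, NIPS, 2016.

[8] A. Defazio, T. Caetano and J. Domke, *Finito: A faster, permutable incremental gradient method for big data problems*, ICML, 2014.

[9] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, *Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis*, arXiv:2609.36271, 2026.

[10] D. Donoho and A. Montanari, *High dimensional robust M-estimation: Asymptotic variance via approximate message passing*, Probability Theory and Related Fields, 166, 2016.

[11] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu, *On robust regression with high-dimensional predictors*, PNAS, 110(36), 2013.

[12] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová, *Rigorous dynamical mean-field theory for stochastic gradient descent methods*, SIAM Journal on Mathematics of Data Science, 2024.

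[13] Y. M. Lu, *Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles*, IEEE Transactions on Information Theory, 2021.

[14] A. Manoel, F. Krzakala, E. Tramel and L. Zdeborová, *Swept approximate message passing for sparse estimation*, ICML, 2015.

[15] A. Montanari and Y. Wu, *Statistically optimal first order algorithms: A proof via orthogonalization*, preprint, 2022.

[16] I. Necoara and A. Patrascu, *OR-SAGA: Over-relaxed stochastic average gradient mapping algorithms for finite sum minimization*, European Control Conference, 2018.

[17] C. Paquette, K. Lee, F. Pedregosa and E. Paquette, *SGD in the large: Average-case analysis, asymptotics, and stepsize criticality*, COLT, 2021.

[18] F. Pedregosa and D. Scieur, *Acceleration through spectral density estimation*, ICML, 2020.

[19] S. Rangan, P. Schniter, E. Riegler, A. Fletcher and V. Cevher, *Fixed points of generalized approximate message passing with arbitrary matrices*, IEEE Transactions on Information Theory, 2016.

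[20] R. Rossetti, B. Nazer and G. Reeves, *Linear operator approximate message passing (OpAMP)*, preprint, 2024.

[21] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.

[22] K. Zhou, A. M.-C. So and J. Cheng, *Boosting first-order methods by shifting objective: New schemes with faster worst-case rates*, NeurIPS, 2020.
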